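# Bayes-Optimal Learning in Polynomial Time From Gaussian Streams With Incremental Instances and Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a blocky trapezoidal data stream, every round brings new instances and new features. The growth of the feature space is usually treated as an obstacle. We prove that it can remove a computational one. We consider streams with bounded blocks, standard Gaussian features, and asymptotically $\alpha$ instances per feature. Each label takes finitely many values and is a known, possibly random, function of a fixed number of linear scores of the features that exist in its round. The weights are drawn independently from a known prior, for example a bounded or Gaussian one. For every such model, every $\alpha>0$, and every $\varepsilon>0$, we construct a polynomial-time online learner whose logarithmic loss and error rate are asymptotically within $\varepsilon$ of the Bayes optimum. The exponent depends on the model and on $\varepsilon$. Under a first-moment condition that linear classifiers satisfy, the time is linear in the size of the stream. On a fixed space of $d$ features, by contrast, such models can require $d^{k/2}$ instances for statistical query algorithms, with $k$ arbitrarily large. We also determine the limiting optimal loss. The proof compares two chain rules for information, one over instances and one over features, and shows that scale invariance makes them agree.**

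***Index Terms*— Approximate message passing, Bayes-optimal learning, blocky trapezoidal data streams, multi-index models, statistical–computational gap.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $d_t,\ N_t$ | Numbers of features and instances up to round $t$. |
| $\pi,\ P,\ K$ | Weight prior, label rule, and number of scores. |
| $W_{\le d}\in\mathbb R^{d\times K}$ | Weights of the first $d$ features. |
| $\mathcal L_T,\ \mathcal E_T$ | Expected average logarithmic loss and error rate. |
| $\Lambda,\ Q$ | Signal-to-noise matrix and overlap matrix. |
| $\theta,\ \delta,\ L$ | Smoothing level, epoch width, and window length. |
| $D_j$ | Dimension at which epoch $j$ starts. |
| $G$ | Vector or array of independent standard Gaussians. |
| $\preceq$ | Positive semidefinite order. |

## I. Introduction

A text collection gains words as it gains documents, and a monitoring system gains detectors as it gains readings. Gu, Qian, and Hou [1] formalized such data as blocky trapezoidal streams, in which each round adds a block of instances and a block of features. Their algorithm IIF trains one classifier per feature block and sums the results. Its guarantee bounds the hinge losses of the individual classifiers. This leaves two basic questions open. How well can such a stream be predicted, and can an efficient learner predict it that well?

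On a fixed feature space, the second question is believed to have a negative answer even for Gaussian data. A perceptron with binary weights can be learned perfectly from about $1.25$ instances per feature, while message passing needs about $1.49$ [2]. For other functions of one linear score, $O(d)$ instances suffice in principle, but statistical query algorithms need $d^{k/2}$, where $k$ can be arbitrarily large [3].

A trapezoidal stream looks no easier. If the blocks keep the same size, the number of instances per feature stays bounded forever, and a constant fraction of the weights is always recent. However, the stream at time $2t$ is a magnified copy of the stream at time $t$. We show that this symmetry closes the gap between efficient and unrestricted learning.

Our results concern the model of Section III. It has bounded blocks, Gaussian features, independent weights from a known regular prior, and a known rule that produces each label from finitely many linear scores of the features existing at that time. The contributions are as follows.

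1) For every label rule and every number of instances per feature, we give a learner that asymptotically comes within any fixed $\varepsilon$ of the Bayes-optimal loss and error in polynomial time. This covers all neural network teachers of fixed size with finitely many output labels, with or without noise. The learner receives no side information.
2) When the class means of the scores span the score space, the time is linear in the size of the stream. This covers linear classifiers with sparse, binary, or Gaussian weights.
3) We prove that the optimal loss converges, and we express its limit through a pair of integral equations.

Section II reviews related work, and Section III gives the setting. Section IV describes the learner, which Section V analyzes. The main result is Theorem 3. Section VI gives consequences and limitations, and Section VII concludes.

## II. Related Work

### A. Learning From a Fixed Feature Space

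Barbier et al. [2] determined the Bayes-optimal error of Gaussian generalized linear models. They also located the regions where approximate message passing (AMP) [4] fails to reach it. Similar gaps occur with several scores [5], [6]. Damian et al. [3] proved statistical query and low-degree lower bounds of order $d^{k/2}$, where $k$ is the generative exponent of the label rule.

The closest positive results use spatial coupling, in which the measurement matrix is designed so that a wave of successful decoding spreads from a seed. Krzakala et al. [7] proposed such designs for compressed sensing, including nearly block-triangular ones. Donoho et al. [8] proved optimality for linear measurements. Pascual Cobo et al. [9] showed that, for one score, a band design lets AMP reach the optimal estimation error of the *uncoupled* design.

Our matrix is not designed, has no seed, and serves any fixed number of scores. Our benchmark is the optimal predictor on the *same* data. We borrow several ideas from this literature: Gaussian conditioning [10], [11], the replica-symmetric potential [2], [5], comparison with shifted waves [12], and the certification of an iterative algorithm by an area identity [13]. We use no replica formula. The new steps are the identity in Lemma 3 and the removal of the seed in Lemmas 5 and 6.

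### B. Learning From a Dynamic Feature Space

Zhang et al. [14] introduced trapezoidal streams, and [1] treated their blocky form. Other work allows features to vanish [15]. These papers bound losses relative to fixed or base predictors. Recent statistical work studies sparse linear regression with expanding observables [16] and minimax rates for linear regression with blockwise missing covariates [17]. To our knowledge, neither the exact Bayes loss of a trapezoidal stream nor its efficient attainability was known.

## III. Preliminaries

### A. Problem Setting

Round $t$ adds $m_t$ features and presents $n_t$ instances with $d_t=m_1+\dots+m_t$ features each. Put $N_t=n_1+\dots+n_t$. We make three assumptions.

**(A1)** $1\le m_t,n_t\le\bar n$ for a constant $\bar n$, and $N_t/d_t\to\alpha\in(0,\infty)$.

**(A2)** Feature $i$ has a weight $w_i\in\mathbb R^K$. The weights are i.i.d. with law $\pi$, and $\mathbb E\,ww^\top=I$. For some $\kappa$, all $b\in\mathbb R^K$, and all $\Lambda\succeq0$, the tilted law
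$$\pi_{b,\Lambda}(dw)\propto e^{b^\top w-w^\top\Lambda w/2}\,\pi(dw)$$
exists and has covariance at most $\kappa I$. Bounded and Gaussian priors have this property.

**(A3)** Given the weights, the instances are independent. An instance of round $t$ satisfies
$$x\sim\mathcal N(0,I_{d_t}),\qquad z=W_{\le d_t}^\top x/\sqrt{d_t},\qquad y\sim P(\cdot\mid z).$$
Here $P$ is any measurable rule with a finite label set $\mathcal Y$.

For $K=1$ and $y=\operatorname{sign}z$, the teacher is a fused linear classifier of the form used in [1].

The learner knows $\pi$, $P$, the block sizes, and the horizon $T$. In each round it sees the instances, announces a probability vector and a guess for each label, and then sees the labels. Let $\mathcal L_T$ and $\mathcal E_T$ be its expected logarithmic loss and error probability, averaged over the $N_T$ labels. Their minima over all learners, efficient or not, are $\mathcal L_T^*$ and $\mathcal E_T^*$. Both are attained by the posterior predictive distribution.

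Running time counts real arithmetic operations, random draws, and evaluations of fixed functions of boundedly many variables. The stream has $\Theta(T^2)$ entries.

### B. Two Low-Dimensional Problems

An *observation of $w$ at level $\Lambda$* is $b=\Lambda w+\Lambda^{1/2}G$. Its posterior is $\pi_{b,\Lambda}$. Define
$$f_\Lambda(b)=\mathbb E[w\mid b],\qquad M(\Lambda)=\mathbb E\,f_\Lambda f_\Lambda^\top,\qquad J(\Lambda)=\mathrm I(w;b).$$
The sum of independent observations is a sufficient statistic for them, and it is an observation at the sum of their levels.

For $0<\theta<1$, define the smoothed rule
$$P^\theta(y\mid z)=\theta\,\mathbb E\,P\big(y\mid\theta z+\sqrt{1-\theta^2}\,G\big)+\frac{1-\theta}{|\mathcal Y|}.$$
Let $\varepsilon_\theta$ be the expected total variation distance between $P(\cdot\mid G)$ and $P^\theta(\cdot\mid G)$. The Ornstein–Uhlenbeck semigroup is strongly continuous on $L^1$, so $\varepsilon_\theta\to0$ as $\theta\uparrow1$.

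For $0\preceq Q\preceq I$, let $(z,p)$ be centered Gaussian with covariance $\Xi(Q)=\begin{pmatrix}I&Q\\Q&Q\end{pmatrix}$, and let $y\sim P^\theta(\cdot\mid z)$. Define
$$P_Q(y\mid p)=\mathbb E\,P^\theta\big(y\mid p+(I-Q)^{1/2}G\big),\qquad g_Q(y,p)=\nabla_p\log P_Q(y\mid p),$$
$$S(Q)=\mathbb E\,g_Qg_Q^\top,\qquad \mathcal H(Q)=-\mathbb E\log P_Q(y\mid p).$$

A *profile at rate $a$* is a pair of continuous matrix functions on $[0,\infty)$ satisfying
$$\Lambda(u)=a\int_0^uS(Q(v))\,dv,\qquad Q(u)=\int_0^\infty e^{-v}M(\Lambda(u+v))\,dv.\tag{1}$$
The variable $u$ measures age on a logarithmic scale. By the monotonicity in Lemma 1, iterating (1) from $Q\equiv I$ decreases to a greatest profile. For the greatest profile at rate $\theta\alpha$, put
$$h(\theta)=\mathcal H(Q(0)).\tag{2}$$

## IV. Proposed Approach

The learner has an update step, which runs AMP on a window of the stream, and an ensemble step, which carries knowledge from one window to the next.

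### A. Update Strategy

Fix $0<\delta<1-\theta$ and put $D_j=\lceil(1-\delta)^{-j}\rceil$. *Epoch $j$* consists of the rounds with $D_j\le d_t<D_{j+1}$. By (A1), it contains $(\alpha+o(1))\delta D_j/(1-\delta)$ instances.

To *smooth to dimension $D$* an instance with $d\in[D,D/\theta^2]$ features, put
$$x'=\chi\,x_{\le D}+\sqrt{1-\chi^2}\,G,\qquad\chi=\theta\sqrt{d/D}.$$
Let $y'=y$ with probability $\theta$, and otherwise let $y'$ be uniform on $\mathcal Y$.

Given the weights, $x'$ is standard Gaussian. With $z'=W_{\le D}^\top x'/\sqrt D$, the residual $z-\theta z'$ is Gaussian and independent of $x'$. Its covariance is
$$W_{\le d}^\top W_{\le d}/d-\theta^2W_{\le D}^\top W_{\le D}/D,$$
whose expected distance from $(1-\theta^2)I$ is $O(D^{-1/2})$. We can therefore couple $y'$, separately for each instance, with an *ideal label* $y^\circ$ such that
$$y^\circ\mid(W,x')\sim P^\theta(\cdot\mid z'),\qquad\Pr(y^\circ\ne y')=O(D^{-1/2}).\tag{3}$$

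A *window* of length $L$ and rate $a<\alpha$, ending at epoch $j$, is indexed by age. For $1\le k\le L$:

- instance group $k$ consists of $\lfloor a\delta D_{j-k+1}\rfloor$ instances of epoch $j-k+1$, smoothed to dimension $D_{j-k+1}$;
- feature group $k$ consists of the features in $(D_{j-k},D_{j-k+1}]$.

The first $D_{j-L}$ features form group $L+1$, the *prefix*. Write $W_k$ for the weights of feature group $k$. Let $A_l$ be the data matrix of instance group $l$ divided by $\sqrt{D_{j-l+1}}$. For $k\ge l$, let $A_{lk}$ be its columns in feature group $k$.

The update takes a prefix estimate $\hat W_{L+1}$ and its nominal overlap $Q_{\rm b}$. Its coefficients come from the recursion with $\Lambda_k^0=0$, $Q_{L+1}^r=Q_{\rm b}$, and
$$Q_k^r=\delta M(\Lambda_k^r)+(1-\delta)Q_{k+1}^r,\qquad\Lambda_k^{r+1}=a\delta\sum_{l\le k}S(Q_l^r).\tag{4}$$
Start from $B_k^0=0$ and $V_l^{-1}=0$, and keep $\hat W_{L+1}^r=\hat W_{L+1}$. Applying functions row by row, iterate
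$$\begin{aligned}
\hat W_k^r&=f_{\Lambda_k^r}(B_k^r),\\
F_l^r&=\sum_{k=l}^{L+1}A_{lk}\hat W_k^r-V_l^{r-1}\sum_{k=l}^L\delta(1-\delta)^{k-l}\big(I-M(\Lambda_k^r)\big),\\
V_l^r&=g_{Q_l^r}(y'_l,F_l^r),\\
B_k^{r+1}&=\sum_{l\le k}A_{lk}^\top V_l^r+\hat W_k^r\Lambda_k^{r+1}.
\end{aligned}\tag{5}$$
This is a block form of generalized AMP [4], [5], [9]. Stacking the $\hat W_k^r$ gives an estimate $\hat W^r$ of $W_{\le D_j}$.

### B. Ensemble Strategy

For some label rules, (5) learns nothing without an informative prefix estimate. An estimate from the previous window depends on the data that the next window will reuse. We remove this dependence by reserving a few instances and using them to write a *record*, which imitates a fresh Gaussian observation of the weights.

Calibrating a record requires a few unknown $K\times K$ matrices, but only to constant precision. There are $O(\log T)$ epochs, so all sequences of guesses can be tried in polynomial time.

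In epoch $j$, call the first $\lfloor a'\delta D_j\rfloor$ instances *main* and the next $\lfloor\eta\delta D_j\rfloor$ *reserved*, where $a'+\eta<\alpha$. Let $j_0$ be the first index with $D_{j_0}\ge\log T$. Fix a mesh $\rho$, a finite set $\mathcal G$ of positive semidefinite matrices, and a finite set $\mathcal U$ of matrix triples. An *expert* specifies

- an initial guess $W^\circ\in(\rho\mathbb Z)^{D_{j_0}\times K}$ with $\|W^\circ\|_F^2\le2KD_{j_0}$;
- for each epoch $j$, a matrix $\Gamma_j\in\mathcal G$ and a triple $(U_{j1},U_{j2},U_{j3})\in\mathcal U$.

**Algorithm 1.** Each expert performs Steps 1–4. All experts share the same random draws.

1. For $j_0-L\le j<j_0$, set $R_j=W^\circ_{\le D_j}\Gamma_j/L+G_j(\Gamma_j/L)^{1/2}$. Predict uniformly until epoch $j_0$ ends.
2. When an epoch $j\ge j_0$ ends, put $\bar\Gamma_j=(\Gamma_{j-1}+\dots+\Gamma_{j-L})/L$. Add the first $D_{j-L}$ rows of $R_{j-1},\dots,R_{j-L}$ and apply $f_{\bar\Gamma_j}$ to obtain the prefix estimate. Run (5) on the main instances at rate $a'$ with $Q_{\rm b}=M(\bar\Gamma_j)$. Set $\hat W^{(j)}=\hat W^{L+1}$ and $Q^{(j)}=Q_1^{L+1}$.
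3. Smooth the reserved instances of epoch $j$ to dimension $D_j$, and let $A$ be their matrix divided by $\sqrt{D_j}$. With a fresh Gaussian array $G_j'$, set
$$R_j=A^\top g_{Q^{(j)}}(y',A\hat W^{(j)})\,U_{j1}+\hat W^{(j)}U_{j2}+G_j'U_{j3}.$$
4. During epoch $j+1$, smooth each new instance to dimension $D_j$ and predict $P_{Q^{(j)}}\big(\cdot\mid\hat W^{(j)\top}x'/\sqrt{D_j}\big)$.
5. The learner averages the experts' predictions with weights proportional to $\exp(-\text{past loss}/\bar n)$, and guesses the most probable label.

There are $e^{O(D_{j_0})}e^{O(\log T)}=T^{O(1)}$ experts. Each takes time $O(\sum_jD_j^2)=O(T^2)$.

## V. Theoretical Analysis

We prove six lemmas and three theorems. Lemma 3 is the central step and leads to the lower bound in Theorem 1. Lemmas 4–6 lead to the matching upper bound in Theorem 2. Assumptions (A1)–(A3) hold throughout. Constants never depend on the dimension or the horizon. In Lemmas 3 and 4 and Theorem 1, they do not depend on $\delta$ or $L$ either.

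### A. Basic Properties

**Lemma 1:** Fix $\theta$.

(a) The function $f_\Lambda$ is $\kappa$-Lipschitz, and $\mathbb E\nabla f_\Lambda=I-M(\Lambda)$. The map $M$ is monotone and Lipschitz, and $\nabla J=(I-M)/2$.

(b) The functions $\log P_Q(y\mid\cdot)$ and their derivatives of each order are bounded uniformly in $Q$. The map $S$ is bounded, monotone, and Lipschitz, and $\nabla\mathcal H=-S/2$.

(c) The kernel of $S(Q)$ depends only on the range of $Q$.

*Proof:* (a) The Jacobian of $f_\Lambda$ is the posterior covariance, which gives the first sentence. The formula for $\nabla J$ is the matrix I-MMSE identity [18].

Let $b,b'$ be independent observations at levels $\Lambda,\Delta$. Then $M(\Lambda+\Delta)-M(\Lambda)$ is the second moment of the change in posterior mean caused by $b'$, so it is positive semidefinite. By (A2), the posterior given $b$ is sub-Gaussian with variance proxy $\kappa$. The Donsker–Varadhan inequality therefore bounds the squared change by $2\kappa$ times the divergence between the posteriors. Hence
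$$\operatorname{tr}\big(M(\Lambda+\Delta)-M(\Lambda)\big)\le2\kappa\,\mathrm I(w;b'\mid b)\le2\kappa J(\Delta)\le\kappa\operatorname{tr}\Delta.$$
Comparing $\Lambda$ and $\Lambda'$ with $\Lambda+\|\Lambda-\Lambda'\|I$ shows that $M$ is Lipschitz.

(b) The rule $P^\theta$ is bounded below and has bounded derivatives, and $P_Q$ inherits these bounds. The Gaussian interpolation formula
$$\nabla_\Sigma\,\mathbb E\,\phi(\Sigma^{1/2}G)=\tfrac12\mathbb E\nabla^2\phi(\Sigma^{1/2}G)$$
shows that $S$ is Lipschitz. Apply it to both occurrences of $Q$ in $\mathcal H(Q)=-\sum_y\mathbb E\,(P_Q\log P_Q)(y\mid Q^{1/2}G)$. The terms containing $\nabla^2P_Q$ cancel, and $-S/2$ remains.

For $Q\preceq Q'$, the pair $(P_Q,\nabla P_Q)$ is a conditional expectation of $(P_{Q'},\nabla P_{Q'})$. Since $v^\top S(Q)v=\sum_y\mathbb E\,(\partial_vP_Q)^2/P_Q$, Jensen's inequality gives monotonicity.

(c) Let $E$ be the range of $Q$. A vector $v$ lies in $\ker S(Q)$ exactly when $\partial_vP_Q(y\mid\cdot)$ vanishes on $E$ for every $y$. On $E$, this function is a Gaussian convolution of $p\mapsto\mathbb E\,\partial_vP^\theta(y\mid p+G_{E^\perp})$, where $G_{E^\perp}$ is standard Gaussian on $E^\perp$. Gaussian convolution is injective on bounded continuous functions, because its Fourier multiplier never vanishes. The condition thus depends only on $E$. ∎

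For arrays with $O(D)$ rows, write $U\approx U'$ if, for some $c_0>0$ and all large $D$, we have $\|U-U'\|_F\le D^{1/2-c_0}$ with probability at least $1-D^{-c_0}$. Write $\operatorname{Gram}(W,\hat W)=[W\ \hat W]^\top[W\ \hat W]/D$.

**Lemma 2:** Fix $L$ and $r$, and let $D=D_j\to\infty$. Run (5) with ideal labels. Suppose the prefix estimate is either the true prefix, with $Q_{\rm b}=I$, or $f_\Gamma$ applied to observations at a fixed level $\Gamma$ with independent noise, with $Q_{\rm b}=M(\Gamma)$. Then, on an enlarged probability space,
$$B_k^r\approx W_k\Lambda_k^r+G_k(\Lambda_k^r)^{1/2}$$
with $G_k$ independent of $W$. For some $c_0>0$, $\operatorname{Gram}(W_{\le D},\hat W^r)$ is within $D^{-c_0}$ of $\Xi(Q_1^r)$ with probability $1-O(D^{-c_0})$.

Moreover, outside an event of exponentially small probability, $\hat W^r$ is a Lipschitz function of the prefix estimate and the one-hot labels. The Lipschitz constant depends on neither $D$ nor $Q_{\rm b}$.

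*Proof:* The last claim follows from Lemma 1 and the bounded operator norms of the $A_l$. For the rest we use the conditioning method of [10], [11].

On each instance or feature group we build an ideal array with i.i.d. rows having all moments. Let $\mathbb E$ denote expectation over one row. Consider one of the independent blocks $A=A_{lk}$, of size $n\times m$ and entry variance $1/D'$. Ratios of these sizes can be replaced by their limits, at an error of $O(1/D)$.

Keep $\mathbb E$-orthonormal lists $(u_i)$ and $(v_i)$ of the ideal vectors that have been multiplied by $A$ and by $A^\top$. We claim that fresh standard Gaussian vectors $\xi_i$ and $\xi_i'$ can be attached to them so that, on the spans of the lists,
$$\begin{aligned}
Au&\approx\sqrt{m/D'}\sum_i\mathbb E[uu_i]\,\xi_i+\frac m{\sqrt{nD'}}\sum_i\mathbb E[u\xi_i']\,v_i,\\
A^\top v&\approx\sqrt{n/D'}\sum_i\mathbb E[vv_i]\,\xi_i'+\frac n{\sqrt{mD'}}\sum_i\mathbb E[v\xi_i]\,u_i.
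\end{aligned}\tag{6}$$

Suppose a unit vector $u$, $\mathbb E$-orthogonal to its list, is appended. Let $\Pi_u,\Pi_v$ project onto the spans of the current lists. Given everything constructed so far, $A$ equals its conditional mean plus $\Pi_v^\perp\tilde A\Pi_u^\perp$, where $\tilde A$ is an independent copy of $A$. Chebyshev's inequality gives $\Pi_uu\approx0$, so
$$Au\approx\Pi_vAu+\Pi_v^\perp\tilde A\Pi_u^\perp u.$$
The second term is $\approx\sqrt{m/D'}\,\xi$ for a fresh Gaussian $\xi$. Up to negligible errors, the coefficient of $v_i$ in the first term is $(A^\top v_i)^\top u/n$. By the induction hypothesis and Chebyshev's inequality, this is the coefficient in (6). Earlier identities are unaffected because $\xi$ is fresh. Appending a vector $v$ is symmetric, which proves (6).

Apply (6) first to the columns of the $W_k$. This gives ideal Gaussian scores. Generate labels from the true and the ideal scores by inverting distribution functions at the same uniform variables. Since $P^\theta$ is Lipschitz, the two one-hot arrays are $\approx$ each other.

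Now follow (5) by induction on $r$, noting that Lipschitz maps and multiplication by the blocks preserve $\approx$. By Stein's lemma, the second sum in (6) for $A_{lk}\hat W_k^r$ equals
$$\delta(1-\delta)^{k-l}V_l^{r-1}\big(I-M(\Lambda_k^r)\big)$$
when $k\le L$, and it vanishes for the prefix. Iteration (5) subtracts these terms. Hence the ideal score and the ideal row of $F_l^r$ are jointly Gaussian with covariance $\Xi(Q_l^r)$.

Put $\psi(z,p)=\sum_yP^\theta(y\mid z)g_Q(y,p)$. Under $\Xi(Q)$, conditioning on $p$ gives
$$\mathbb E\nabla_z\psi=S(Q),\qquad\mathbb E\nabla_p\psi=-S(Q).\tag{7}$$
By (6) and Stein's lemma, $A_{lk}^\top V_l^r$ is therefore $\approx a\delta(W_k-\hat W_k^r)S(Q_l^r)$ plus Gaussian rows of covariance $a\delta S(Q_l^r)$. These Gaussian terms are independent across $l$ and independent of $W$. Summing over $l\le k$ proves the claim for $B_k^{r+1}$. The claim about the Gram matrix follows from Chebyshev's inequality. ∎

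### B. Lower Bound for All Learners

Take $Q_{\rm b}=I$, which corresponds to a known prefix. The iterates of (4) increase to a fixed point $(\Lambda_k^{[L]},Q_k^{[L]})_{k\le L}$. Put $\omega_k=\delta(1-\delta)^{k-1}$ and $\bar{\mathcal H}=\mathcal H-\mathcal H(I)$.

The next lemma equates two quantities. One is the excess loss of AMP on the newest instances. The other is the information that AMP extracts about each feature group when all older groups are known.

**Lemma 3:** As $L\to\infty$, the fixed points decrease to a limit $(\Lambda_k^{[\infty]},Q_k^{[\infty]})_{k\ge1}$, and
$$a\,\bar{\mathcal H}(Q_1^{[\infty]})=\sum_{k\ge1}\omega_kJ(\Lambda_k^{[k]})+O(\delta).\tag{8}$$

*Proof:* We first show that lengthening the window cannot make the fixed point jump. For $k<L$,
$$\Lambda_k^{[L]}\preceq\Lambda_k^{[L-1]}\preceq\Lambda_{k+1}^{[L]}\preceq\Lambda_k^{[L]}+C\delta I.\tag{9}$$
The first two inequalities hold at every iteration of (4), by induction. For the first, the shorter window replaces $Q_L$ by the larger matrix $I$. For the second, deleting the youngest group and lowering all ages by one turns the longer recursion into the shorter one, apart from the extra term $a\delta S(Q_1)\succeq0$. This is where scale invariance enters. The third inequality holds because $S$ is bounded. The first inequality also gives the monotone convergence in $L$.

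For $\Lambda_k\succeq0$ and $0\preceq M_k\preceq I$, define $Q_{L+1}=I$, $Q_k=\delta M_k+(1-\delta)Q_{k+1}$, and
$$\Phi_L=\sum_{k=1}^L\omega_k\Big[J(\Lambda_k)-\tfrac12\operatorname{tr}\big(\Lambda_k(I-M_k)\big)+a\bar{\mathcal H}(Q_k)\Big].$$
By Lemma 1, its gradients in $\Lambda_k$ and $M_k$ are
$$\tfrac{\omega_k}2\big(M_k-M(\Lambda_k)\big)\quad\text{and}\quad\tfrac{\omega_k}2\Big(\Lambda_k-a\delta\sum_{l\le k}S(Q_l)\Big).$$
Both vanish at the fixed point, where $M_k=M(\Lambda_k^{[L]})$. Let $\phi_L$ be the value there, and put $\phi_0=0$. At any other point, with $\Delta$ denoting differences from the fixed point, Taylor's theorem gives
$$|\Phi_L-\phi_L|\le C\sum_k\omega_k\big(\|\Delta\Lambda_k\|^2+\|\Delta\Lambda_k\|\,\|\Delta M_k\|+\|\Delta Q_k\|^2\big).\tag{10}$$

*Removing the youngest group.* Since $\Lambda_1^{[L]}=O(\delta)$, the first summand of $\phi_L$ is $a\delta\bar{\mathcal H}(Q_1^{[L]})+O(\delta^2)$. The other summands equal $(1-\delta)\Phi_{L-1}$, evaluated at the shifted fixed point. By (9), that point is within $O(\delta)$ of the fixed point of length $L-1$ in every coordinate. Thus (10) gives
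$$\phi_L=(1-\delta)\phi_{L-1}+a\delta\,\bar{\mathcal H}(Q_1^{[L]})+O(\delta^2).\tag{11}$$

*Removing the oldest group.* Evaluate $\Phi_L$ at the fixed point of length $L-1$, extended by $\Lambda_L=\Lambda_L^{[L]}$ and $M_L=I$. The value is exactly $\phi_{L-1}+\omega_LJ(\Lambda_L^{[L]})$.

At this point $\Delta\Lambda_L=0$. By (9), every $\Delta\Lambda_k$ and $\Delta Q_k$ is positive semidefinite and $O(\delta)$, and $\Delta M_k=O(\delta)$ for $k<L$. So (10) bounds $|\phi_L-\phi_{L-1}-\omega_LJ(\Lambda_L^{[L]})|$ by
$$C\delta\Big[\sum_{k<L}\omega_k\operatorname{tr}\big(\Lambda_k^{[L-1]}-\Lambda_k^{[L]}\big)+\sum_{k\le L}\omega_k\operatorname{tr}\big(Q_k^{[L-1]}-Q_k^{[L]}\big)\Big],$$
where $Q_L^{[L-1]}=I$. These bounds telescope in $L$. Since $\operatorname{tr}\Lambda_k^{[k]}\le Ck\delta$ and $\sum_k\omega_kk\delta=1$, their total is $O(\delta)$.

Hence $\phi_L$ converges, and its limit is the right side of (8). Letting $L\to\infty$ in (11) and dividing by $\delta$ completes the proof. ∎

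Let $X$ and $Y$ denote all features and labels up to round $T$. Let $\varphi(x)$ be the maximum over $0\le p\le\min(x,1)$ of
$$-p\log p-(1-p)\log(1-p)+p\log|\mathcal Y|.$$
This function is continuous, and $\varphi(0)=0$.

**Theorem 1:** We have $\mathcal L_T^*\ge H(Y\mid X)/N_T$, and for every $\theta\in(0,1)$,
$$\liminf_{T\to\infty}\frac{H(Y\mid X)}{N_T}\ge\theta h(\theta)-\varphi(\varepsilon_\theta).$$

*Proof:* The expected loss on a label is at least its entropy given $X$ and all earlier labels. The chain rule over instances gives the first claim.

Put $a=\theta\alpha$. Consider the window of length $L$ ending at the last complete epoch $j$, and put $D=D_j$. Instead of smoothing its instances, truncate each to the dimension at which its epoch starts. Give it a new label $y^\circ\sim P^\theta(\cdot\mid z^\circ)$, where $z^\circ$ is the normalized score of the truncated instance. These data have the law required in Lemma 2.

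We have $\mathbb E|z-z^\circ|^2=O(\delta)$, and the law of $z$ tends to $\mathcal N(0,I)$ in total variation. So $y^\circ$ can be coupled to differ from $y$ with probability at most $\varepsilon_\theta+C\sqrt\delta+o(1)$. Fano's inequality gives
$$H(Y\mid X)\ge H(Y^\circ\mid X)-N_T\,\varphi\big(\varepsilon_\theta+C\sqrt\delta+o(1)\big).\tag{12}$$

Now apply the chain rule over features, oldest first:
$$H(Y^\circ\mid X)\ge H(Y^\circ\mid X,W)+\sum_{k=1}^L\mathrm I(W_k;Y^\circ\mid X,W_{k+1},\dots,W_{L+1}).$$
The first term is $aD\sum_{k\le L}\omega_k\mathcal H(I)+o(D)$.

For the $k$th information term, run (5) on the window of length $k$, whose prefix is given by the conditioning. The rows $w_i$ of $W_k$ are independent of each other and of the conditioning variables. The term is therefore at least $\sum_i\mathrm I(w_i;b_i)$, where $b_i$ are the rows of $B_k^r$.

Mutual information is convex in the channel, so the average of these terms is at least the information in a uniformly chosen pair $(w_i,b_i)$. By Lemma 2, that pair converges in law to a weight and its observation at level $\Lambda_k^r$. By lower semicontinuity, the $k$th term is at least $D\omega_kJ(\Lambda_k^r)-o(D)$.

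Let $T$, then $r$, then $L$ tend to infinity. Lemma 3 gives $a\mathcal H(Q_1^{[\infty]})-O(\delta)$ as the resulting lower bound for $H(Y^\circ\mid X)/D$. Since $N_T\le(\alpha+o(1))D/(1-\delta)^2$, (12) yields
$$\liminf_T\frac{H(Y\mid X)}{N_T}\ge\theta\,\mathcal H(Q_1^{[\infty]})-O(\delta)-\varphi(\varepsilon_\theta+C\sqrt\delta).$$

Finally, the limiting fixed point satisfies
$$\Lambda_{k+1}-\Lambda_k=a\delta S(Q_{k+1}),\qquad Q_{k+1}-Q_k=\delta\big(Q_{k+1}-M(\Lambda_k)\big).$$
Its linear interpolations at $u=(k-1)\delta$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, along a sequence $\delta\to0$ they converge locally uniformly to a solution of
$$\Lambda'=aS(Q),\qquad Q'=Q-M(\Lambda),\qquad\Lambda(0)=0.$$
Since $Q$ is bounded, this solution is a profile. As $\mathcal H$ is decreasing, $\mathcal H(Q(0))\ge h(\theta)$, which proves the theorem. ∎

### C. Upper Bound for the Proposed Learner

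The next lemma shows that, with slightly more data and a good prefix estimate, AMP catches up with any profile.

**Lemma 4:** Let $(\Lambda,Q)$ be a profile at rate $a$, and let $a'>a$. Let $\Pi$ project onto the range of $S(Q(0))$, and take $\sigma>0$ with $S(Q(0))\succeq\sigma\Pi$. Let $M_\Pi$ be the second moment matrix of $\mathbb E[w\mid\Pi w]$.

For all sufficiently small $\gamma$, all $\delta\le\gamma$, and all $L_0\le L$, the following holds. If recursion (4) at rate $a'$ has $Q_{L_0+1}^r\succeq(1-\gamma)M_\Pi$ for every $r\ge1$, then
$$Q_1^r\succeq(1-\gamma)Q(0)\quad\text{and}\quad S(Q_1^r)\succeq\sigma\Pi/2\qquad\text{for all }r\ge L_0+1.$$

*Proof:* By (1), $Q$ is nondecreasing and $Q(u)\succeq e^{-v}Q(u+v)$. So all $Q(u)$ have the same range. By Lemma 1(c), every $S(\beta Q(u))$ with $0<\beta\le1$ has the range of $\Pi$. In particular, an observation at level $\Lambda(u)$ depends on $w$ only through $\Pi w$, which gives $Q(u)\preceq M_\Pi$.

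The Lipschitz bound gives $S(Q(u))-S(\beta Q(u))\preceq C(1-\beta)\Pi$. Therefore
$$S(\beta Q(u))\succeq\big(1-C(1-\beta)/\sigma\big)S(Q(u)).\tag{13}$$
Put $\lambda=-\log(1-\delta)$ and $\beta=(1-\delta)^2(1-\gamma)$. For small $\gamma$, the factor in (13) is at least $1/2$ and at least $a\lambda/(a'\delta)$.

We prove by downward induction on $i$ that
$$Q_k^r\succeq(1-\gamma)Q((k-i)\lambda)\qquad\text{for }i\le k\le L_0+1,\quad r\ge L_0+2-i.$$
The case $i=L_0+1$ follows from the hypothesis. Assume the claim for $i+1$, and let $r\ge L_0+1-i$. For $i\le k\le L_0$ and $u\le(k-i+1)\lambda$,
$$Q_k^r\succeq(1-\delta)Q_{k+1}^r\succeq\beta Q(u).$$
By (13), $a'\delta S(Q_k^r)\succeq a\int_{(k-i)\lambda}^{(k-i+1)\lambda}S(Q(u))\,du$. Summing gives $\Lambda_k^{r+1}\succeq\Lambda((k-i+1)\lambda)$.

Equation (1) also implies
$$Q(u)\preceq\delta M(\Lambda(u+\lambda))+(1-\delta)Q(u+\lambda).$$
Comparing this with (4), from $k=L_0+1$ downward, proves the claim for $i$. The case $i=1$ and (13) give the lemma. ∎

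Rounding errors can push the level of a record in directions where it was zero. The following lemma keeps such errors from accumulating.

**Lemma 5:** Let $\Psi$ be a bounded, continuous, monotone map of the positive semidefinite cone into itself, with $\Psi(\Gamma_0)\succeq2\Gamma_0$. For every $\varepsilon'>0$, there are $c\in[1/2,1]$, $\tau>0$, and a nonempty compact convex subset $\mathcal K$ of the cone such that, for every $\Gamma\in\mathcal K$:

(a) $\Gamma\succeq\Gamma_0-\varepsilon'I$;

(b) every $\Gamma'\succeq0$ with $\|\Gamma'-c\Psi(\Gamma)\|\le\tau$ lies in $\mathcal K$.

*Proof:* Iterating $c\Psi+\tau I$ from a large multiple of $I$ decreases to its greatest fixed point $\Gamma(c,\tau)$. This point dominates every $\Gamma$ with $\Gamma\preceq c\Psi(\Gamma)+\tau I$. It is therefore monotone in $c$ and $\tau$, and it dominates $\Gamma_0$ when $c\ge1/2$. By continuity, it decreases to $\Gamma(c,0)$ as $\tau\downarrow0$.

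The rank of $\Gamma(c,0)$ takes finitely many values. Choose $1/2\le c_-<c\le1$ such that $\Gamma_-=\Gamma(c_-,0)$ and $\Gamma(c,0)$ have the same range, and let $\Pi'$ project onto it. Put
$$\mathcal K=\{\Gamma:\ 0\preceq\Gamma\preceq\Gamma(c,\tau),\ \ \Pi'\Gamma\Pi'\succeq\Gamma_-\}.$$
This set is compact and convex, and it contains $\Gamma_-$.

As $\tau\to0$, the block $(I-\Pi')\Gamma(I-\Pi')$ tends to zero uniformly on $\mathcal K$. Since $\Gamma$ is bounded and positive semidefinite, so does $\Gamma-\Pi'\Gamma\Pi'$. This proves (a) for small $\tau$.

In (b), we have $\Gamma'\preceq c\Psi(\Gamma)+\tau I\preceq\Gamma(c,\tau)$. Uniform continuity also gives
$$\Gamma'\succeq c\Psi(\Gamma_-)-o(1)I=(c/c_-)\Gamma_--o(1)I.$$
Since $\Gamma_-$ is positive definite on the range of $\Pi'$, we get $\Pi'\Gamma'\Pi'\succeq\Gamma_-$ for small $\tau$. ∎

The last lemma shows that a record can be calibrated to be a Gaussian observation of the weights, even when the estimate used to write it is slightly inaccurate.

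**Lemma 6:** For $c\in[1/2,1]$ and $\tau'>0$, there are $\zeta>0$ and $C$ with the following property. Fix $0\preceq Q\preceq I$ and deterministic $W,\hat W\in\mathbb R^{D\times K}$ whose Gram matrix is within $\zeta$ of $\Xi(Q)$. Let $A$ have $\lfloor\eta\delta D\rfloor$ independent $\mathcal N(0,I/D)$ rows, draw labels $y$ from $P^\theta(\cdot\mid AW)$, and put $V=g_Q(y,A\hat W)$. Let $G'$ be an independent standard Gaussian array.

Then there are matrices $U_1,U_2,U_3$ of norm at most $C$ and a matrix $\Delta'\succeq0$, all determined by $Q$ and the Gram matrix, with $\|\Delta'-c\eta\delta S(Q)\|\le\tau'$. On an enlarged probability space, there is a standard Gaussian array $G$ such that
$$\mathbb E\big\|A^\top VU_1+\hat WU_2+G'U_3-W\Delta'-G\Delta'^{1/2}\big\|_F^2\le C\sqrt D.$$

*Proof:* Let $\Pi_0$ project onto the column span of $[W\ \hat W]$, which has dimension at most $2K$. The array $\Pi_0A^\top V$ is a sum of independent terms with total variance $O(1)$. By Stein's lemma, its mean is $WE_1+\hat WE_2+O(1)$, where
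$$E_1=\eta\delta\,\mathbb E[\nabla_z\psi]^\top,\qquad E_2=\eta\delta\,\mathbb E[\nabla_p\psi]^\top.$$
Here $(z,p)$ has the actual Gram matrix as its covariance. Under the same law, put $\Sigma=\eta\delta\,\mathbb E\,g_Qg_Q^\top$.

The matrix $A\Pi_0^\perp$ is independent of $V$. Hence $\Pi_0^\perp A^\top V=\Pi_0^\perp G''(V^\top V/D)^{1/2}$ for a standard Gaussian array $G''$ independent of $V$. We have $\mathbb E\|V^\top V/D-\Sigma\|=O(D^{-1/2})$, and the matrix square root is $1/2$-Hölder. Thus
$$A^\top V=WE_1+\hat WE_2+G''\Sigma^{1/2}$$
up to an expected squared error of $O(\sqrt D)$.

Put $\mu=\tau'/2$. Subtract $\hat WE_2$, and use $G'$ to raise the noise covariance from $\Sigma$ to $(\Sigma+\mu I)/c$. Then multiply on the right by $c(\Sigma+\mu I)^{-1}E_1^\top$. This defines bounded $U_1,U_2,U_3$ and produces an observation at level
$$\Delta'=cE_1(\Sigma+\mu I)^{-1}E_1^\top.$$
If the Gram matrix equals $\Xi(Q)$, then (7) gives $E_1=\Sigma=\eta\delta S(Q)$, so $\Delta'$ is within $\mu$ of $c\eta\delta S(Q)$. Uniform continuity in $Q$ and the Gram matrix now gives $\zeta$. ∎

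**Theorem 2:** For every $\theta\in(0,1)$ and $\varepsilon>0$, the parameters of Algorithm 1 can be chosen independently of $T$ so that
$$\limsup_{T\to\infty}\mathcal L_T\le\frac{h(\theta)+\varepsilon}\theta.$$
The same bound is attained in time $O(T^2)$ if
$$\text{the vectors }\ \mathbb E\big[G\,P(y\mid G)\big],\ y\in\mathcal Y,\ \text{ span }\mathbb R^K.\tag{14}$$

*Proof:* *Step 1: parameters.* Choose $a'>\theta\alpha$ and $\eta>0$ with $a'+\eta<\alpha$. Apply Lemma 4 to the greatest profile at rate $\theta\alpha$. Take $\gamma$ so small that $\mathcal H((1-\gamma)Q(0))\le h(\theta)+\varepsilon/3$, and take $\delta<\min(\gamma,1-\theta)$.

By martingale convergence, $M(s\Pi)$ increases to $M_\Pi$ as $s\to\infty$. Choose $s$ with $M(s\Pi)\succeq(1-\gamma)M_\Pi$, and then choose $L\ge4s/(\eta\delta\sigma)$.

Let $q(\Gamma)$ be the value of $Q_1^{L+1}$ in (4) at rate $a'$ with $Q_{\rm b}=M(\Gamma)$. Put $\Psi(\Gamma)=L\eta\delta S(q(\Gamma))$. Both maps are bounded, monotone, and Lipschitz. Lemma 4 with $L_0=L$ gives
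$$q(s\Pi)\succeq(1-\gamma)Q(0),\qquad\Psi(s\Pi)\succeq2s\Pi.$$
Apply Lemma 5 with $\Gamma_0=s\Pi$, taking $\varepsilon'$ so small that
$$\mathcal H(q(\Gamma))\le h(\theta)+2\varepsilon/3\qquad\text{for all }\Gamma\in\mathcal K.\tag{15}$$

Take $\zeta$ from Lemma 6 with $\tau'=\tau/L$. Reduce it so that changing the covariance $\Xi(Q)$ by at most $\zeta$ changes the expected loss of $P_Q$ on ideal labels by at most $\varepsilon/3$. Next choose a small $\nu$, and then a much smaller $\rho$. Let $\mathcal G\subset\mathcal K$ be a finite $\rho$-net, and let $\mathcal U$ be a finite $\rho$-net of the triples allowed in Lemma 6.

*Step 2: one expert succeeds.* Call stage $j$ *good* if $\operatorname{Gram}(W_{\le D_j},\hat W^{(j)})$ is within $\zeta$ of $\Xi(Q^{(j)})$. We select an expert, depending on the weights and the data, together with Gaussian arrays $G_j$. Call record $j$ *accurate* if
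$$\big\|R_j-W_{\le D_j}\Gamma_j/L-G_j(\Gamma_j/L)^{1/2}\big\|_F\le\nu\sqrt{D_j}.$$

Let $W^\circ$ be the rounding of $W_{\le D_{j_0}}$, or zero if the rounding is not admissible. Fix the initial $\Gamma_j$ arbitrarily in $\mathcal G$. For small $\rho$, the initial records are accurate with probability $1-o(1)$.

At stage $j\ge j_0$, condition on the weights, all main instances, all earlier reserved instances, and the Gaussian arrays of earlier stages. This determines $\hat W^{(j)}$. The reserved instances of epoch $j$, with their ideal labels, still have the law required in Lemma 6.

If the stage is good, apply that lemma conditionally, and let $G_j$ be the array it provides. We have $\bar\Gamma_j\in\mathcal K$ by convexity, and $\|L\Delta'-c\Psi(\bar\Gamma_j)\|\le\tau$. Lemma 5 gives $L\Delta'\in\mathcal K$. Let the expert use the net points nearest to $L\Delta'$ and to $(U_1,U_2,U_3)$.

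Except with probability $O(D_j^{-1/4})$, rounding costs $O(\sqrt{\rho D_j})$, and the error in Lemma 6 is $o(\sqrt{D_j})$. By (3), with the same exception at most $D_j^{3/4}$ labels differ from the ideal ones, which also costs $o(\sqrt{D_j})$. For small $\rho$, the probability that the stage is good and its record inaccurate is thus $O(D_j^{-1/4})$.

If the stage is not good, make a fixed arbitrary choice and draw $G_j$ afresh. In both cases, $G_j$ is conditionally standard Gaussian. Hence the $G_j$ are independent of each other, of the weights, and of all main instances.

For each *fixed* tuple in $\mathcal G^L$, form the exact observations with noises $G_{j-1},\dots,G_{j-L}$. Lemma 2 applies to the run of (5) that uses their sum and the ideal labels. A union bound over the finitely many tuples shows that all these runs have Gram error at most $\zeta/2$, except with probability $O(D_j^{-c_0})$.

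If the last $L$ records are accurate, the Lipschitz part of Lemma 2 and (3) put the actual output within $C(\nu+o(1))\sqrt{D_j}$ of one of these runs, again with a polynomially small exception. This $C$ does not depend on the nets. For small $\nu$, stage $j$ is therefore good.

The $D_j$ grow geometrically and $j_0\to\infty$, so the failure probabilities sum to $o(1)$. With probability $1-o(1)$, every stage is good.

*Step 3: the loss.* Given the weights, the instances of epoch $j+1$ are independent of the selected expert's $\hat W^{(j)}$ and $Q^{(j)}$. Its losses are bounded by $\log(|\mathcal Y|/(1-\theta))$. By (3), (15), and the choice of $\zeta$, its expected average loss on the smoothed labels $y'$ is at most $h(\theta)+\varepsilon+o(1)$. The $O(\log T)$ initial predictions are negligible. Since $y'=y$ with probability $\theta$ and losses are nonnegative, its expected loss on the true labels is at most $1/\theta$ times this bound.

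Let $\omega(e)$ be the normalized weights in a round, and let $p_{e,i}$ be the probability that expert $e$ gives to the $i$th label. Since $n_t\le\bar n$, Hölder's inequality gives
$$\sum_e\omega(e)\prod_ip_{e,i}^{1/\bar n}\le\prod_i\Big(\sum_e\omega(e)\,p_{e,i}\Big)^{1/\bar n}.$$
The left sides telescope over the rounds, as usual for exponential weights [19]. On every sample path, the learner's total loss therefore exceeds that of any expert by at most $\bar n\log(\text{number of experts})=O(\log T)$. This proves the first claim.

*Step 4: linear time.* Gaussian integration by parts gives $\nabla P_0(y\mid0)=\theta^2\,\mathbb E[G\,P(y\mid G)]$. Under (14), it follows that $S(0)\succ0$, so $\Pi=M_\Pi=I$.

Use a single expert with no records, whose prefix estimate is the prior mean and whose $Q_{\rm b}$ is $M(0)$. Then $\Lambda_k^r\succeq ka'\delta S(0)$ for $r\ge1$. Choose $L_0$ so that $M(\Lambda_k^r)\succeq(1-\gamma/2)I$ for $k>L_0$, and choose $L$ so that $(1-\delta)^{L-L_0}\le\gamma/2$. The hypothesis of Lemma 4 holds, so $Q_1^{L+1}\succeq(1-\gamma)Q(0)$. Lemma 2 with $\Gamma=0$ and the loss computation of Step 3 give the bound. ∎

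### D. Main Result

**Theorem 3:** Assume (A1)–(A3). The following limits exist and are equal:
$$\lim_{T\to\infty}\mathcal L_T^*=\lim_{T\to\infty}\frac{H(Y\mid X)}{N_T}=\lim_{\theta\uparrow1}h(\theta).$$
For every $\varepsilon>0$, there is a learner running in time $T^{O(1)}$ with
$$\limsup_{T\to\infty}\,(\mathcal L_T-\mathcal L_T^*)\le\varepsilon,\qquad\limsup_{T\to\infty}\,(\mathcal E_T-\mathcal E_T^*)\le\varepsilon.$$
Under (14), the time is $O(T^2)$, which is linear in the size of the stream. The implied constants depend on $\pi$, $P$, $\alpha$, $\bar n$, and $\varepsilon$.

*Proof:* Theorems 1 and 2 place all limit points of the first two sequences in
$$\big[\theta h(\theta)-\varphi(\varepsilon_\theta),\ h(\theta)/\theta\big].$$
This interval contains $h(\theta)$. Its length tends to zero as $\theta\uparrow1$, because $0\le h\le\log|\mathcal Y|$. This proves the equalities. Taking $\theta$ close to one in Theorem 2 gives the claim about the loss.

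The difference $\mathcal L_T-\mathcal L_T^*$ is the average expected divergence $\mathrm{KL}(p^*\|\hat p)$ between the posterior predictive distribution and the learner's prediction. Guessing the mode of $\hat p$ increases the error probability by at most $\|p^*-\hat p\|_1$. Pinsker's and Jensen's inequalities give
$$\mathcal E_T-\mathcal E_T^*\le\sqrt{2(\mathcal L_T-\mathcal L_T^*)}.$$
Applying the loss bound with $\min(\varepsilon,\varepsilon^2/2)$ completes the proof. ∎

## VI. Consequences and Limitations

### A. Linear Classifiers

For $K=1$ and labels $\pm1$, condition (14) says that $\mathbb E[yz]\ne0$ for a standard Gaussian score $z$. It holds for the sign, logistic, and probit rules, and it survives label flips at any rate below $1/2$. For these teachers and every prior satisfying (A2), a linear-time learner is within $\varepsilon$ of optimal at every $\alpha$. In particular, the hard interval of the binary perceptron has no counterpart on these streams.

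### B. Teachers That Are Hard on a Fixed Feature Space

**Corollary 1:** For every $\pi$ satisfying (A2), every $P$, and every $\varepsilon>0$, there is an $\alpha_0$ with the following property. On streams satisfying (A1)–(A3) with $\alpha\ge\alpha_0$, a polynomial-time learner asymptotically comes within $\varepsilon$ of the loss and error of the optimal predictor that knows the weights.

*Proof:* Quantize each weight to a finitely valued $\tilde w$ with $\mathbb E|w-\tilde w|^2\le\nu^2$. Draw labels $\tilde Y$ from $P^\theta$ using the quantized weights. Each can be coupled to differ from the true label with probability at most $\varepsilon_\theta+C_\theta\nu+o(1)$. Since $\mathrm I(W;\tilde Y\mid X)\le d_TH(\tilde w)$, two applications of Fano's inequality give
$$\limsup_T\frac{\mathrm I(W;Y\mid X)}{N_T}\le\frac{H(\tilde w)}\alpha+2\varphi(\varepsilon_\theta+C_\theta\nu).$$
The right side can be made arbitrarily small by choosing $\theta$, then $\nu$, then $\alpha_0$. The predictor that knows the weights has loss $H(Y\mid X,W)/N_T$. Theorem 3 and Pinsker's inequality finish the proof. ∎

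For example, take $K=1$, a standard Gaussian prior, and $P(1\mid z)=1/2+\phi(z)$. Let $\phi$ be nonzero in $L^2$, bounded by $1/2$, and orthogonal under the Gaussian law to all polynomials of degree below $k$. This rule has generative exponent at least $k$. On a fixed feature space, statistical query algorithms with polynomially many queries need an effective sample size of order at least $d^{k/2}$ to find the hidden direction [3]. On a trapezoidal stream, $O(d)$ instances suffice to predict almost as well as the teacher in polynomial time.

### C. Scope of the Results

Assumption (A3) says that a feature has no influence before it appears, as with a word that is not yet in use. It excludes features that influence the label before they are measured, which is what happens when the columns of a complete dataset are masked. Masked streams can be simulated from complete data, so masking cannot make learning easier.

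The results are asymptotic in the number of rounds, and they average over the prior. The learner stores a window containing a constant fraction of the past instances. Its parameters are shown to exist but are not optimized, and without (14) the exponent of its running time may be very large.

## VII. Conclusion

For Gaussian streams in which instances and features grow in proportion, with a known finite-label multi-index teacher and a known regular prior, polynomial-time learning comes arbitrarily close to the Bayes optimum. The reason is that lengthening the stream is equivalent to rescaling it, so the performance of message passing cannot jump. The chain rules over instances and over features then give the same answer, which certifies optimality.

Three questions remain open: whether linear time suffices without (14), whether the result extends to non-Gaussian features, and which other growth schedules also close the gap.
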